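\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\m}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\dist}{\stackrel{\text{dist}}{\longrightarrow}}

\title{A short proof of the asymptotics of the closed-form multivariate GARCH(1,1) estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the closed-form estimator of \cite{SP} for the unrestricted multivariate GARCH(1,1) is consistent and asymptotically normal. The estimator is a simple root of three polynomial equations. At the true parameters these equations telescope into an average of martingale differences. The proof needs no mixing condition and no spectral perturbation theory, and it expresses the asymptotic covariance without infinite sums.
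\end{abstract}

\noindent\textbf{Keywords:} Multivariate GARCH(1,1), method of moments, martingale differences, quadratic matrix equations.

\section{Introduction}

The parameters of a multivariate GARCH(1,1) can be estimated from four sample moments by solving one eigenvalue problem. This was shown by \cite{SP}, who extended the scalar estimator of \cite{LK}. Their main result, Theorem~2, states that the estimator is consistent when fourth moments exist and asymptotically normal when eighth moments exist.

Their proof, the only one we know of, applies the delta method and has two ingredients. The first is the joint normality of all the sample moments, for which they appeal to the limit theory of mixing sequences. The second is the validity and smoothness of the eigenvalue formula. This takes four lemmas, on solutions of matrix equations, eigenvalue pairing, linearization and analyticity; the last rests on a contour integral and a density argument.

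In this note we work with the equations that the estimator solves. The probabilistic part then reduces to the identity
\begin{equation}\label{telescope}
u_{t+1}+Bu_t+B^2u_{t-1}=\xi_{t+1}-B^3\xi_{t-2},\qquad\text{where } u_t=\xi_t-B\xi_{t-1}.
\end{equation}
The right-hand side has no innovation in common with $u_t$. Hence the squares $\xi_t\xi_t^T$, which are the terms that call for mixing theory, never appear. The algebraic part reduces to the fact that a certain linear matrix equation has only the zero solution. Besides being more elementary, the argument drops the mixing assumption and covers singular or non-diagonalizable $B$ with no extra work.

The general devices are classical. The squared innovations also drop out of the sample autocorrelations of a scalar linear process (\cite{AW}), and \cite{HH} treated such autocorrelations by martingale methods. Producing a martingale by time shifts goes back to \cite{Gor}; see also \cite{PhS}. For the linearization of estimating equations see \cite{NM}. What we add is the observation that \eqref{telescope} makes these devices apply to the closed-form estimator.

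\section{Framework}

Let $y_t\in\mathbb{R}^d$ follow the model
\[
y_t=H_t^{1/2}\epsilon_t,\qquad h_t=c+Ax_{t-1}+Bh_{t-1},
\]
where $h_t=\vech(H_t)$ and $x_t=\vech(y_ty_t^T)$ list the $\bar d=d(d+1)/2$ lower triangular entries. The $\epsilon_t$ are i.i.d.\ with mean zero and covariance $I$, and $\epsilon_t$ is independent of $(H_t,y_{t-1},y_{t-2},\dots)$. Put $\Phi=A+B$ and let $\rho$ denote the spectral radius. The assumptions are those of \cite{SP}, with $\beta$-mixing removed from the third.
\begin{enumerate}
\item Each $H_t$ is almost surely positive definite.
\item $\rho(\Phi)<1$.
\item $(y_t)$ is strictly stationary and ergodic.
\item $E\norm{y_t}^4<\infty$.
\item $E\norm{y_t}^8<\infty$ (for asymptotic normality only).
\end{enumerate}
Define
\[
h=E[x_t],\quad z_t=x_t-h,\quad M_k=E[z_tz_{t-k}^T],\quad \xi_t=x_t-h_t,\quad \Sigma=E[\xi_t\xi_t^T].
\]
Throughout the paper,
\begin{equation}\label{standing}
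M_1\text{ and }\Sigma\text{ are invertible, and }\rho(B)<1.
\end{equation}
These conditions are also in force in \cite{SP}: see equations (2) and (5), Section~6.3 and Appendix~B there. Remark~\ref{necessary} explains why the estimator requires them.

As usual, time runs over $\mathbb{Z}$. Since $H_t$ is positive definite with constant mean $E[y_ty_t^T]$, it is bounded in $L^1$. Iterating the recursion therefore gives $h_t=\sum_{i\ge0}B^i(c+Ax_{t-1-i})$.\footnote{If the model is only given for $t\geq1$, extend $(y_t)$ to a stationary sequence on $\mathbb{Z}$ and call this series $h_t^*$. Then $h_t-h_t^*\to0$ in $L^1$. So for bounded measurable $g$ the quantity $E[(x_t-h_t^*)g(y_{t-1},\dots,y_{t-k})]$, which does not depend on $t$, is zero, and $h_t^*$ can replace $h_t$ in all that follows.}
Hence $h_t=E[x_t\mid y_{t-1},y_{t-2},\dots]$, the sequence $(z_t,\xi_t)$ is stationary and ergodic, and $\xi_t$ is a martingale difference. Both $z_t$ and $\xi_t$ lie in $L^2$, and in $L^4$ under Assumption~5. Taking expectations in the recursion gives $c=(I-\Phi)h$, and the recursion becomes the VARMA(1,1) equation
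\begin{equation}\label{varma}
u_t\equiv z_t-\Phi z_{t-1}=\xi_t-B\xi_{t-1}.
\end{equation}

\section{Closed form estimation}

By \eqref{varma} we have $M_2-\Phi M_1=E[u_tz_{t-2}^T]=0$. Computed from the two sides of \eqref{varma}, the autocovariances $\Gamma_k=E[u_tu_{t-k}^T]$ are
\begin{equation}\label{Gammas}
\begin{aligned}
\Gamma_0&=M_0-M_1\Phi^T-\Phi M_1^T+\Phi M_0\Phi^T,\\
\Gamma_1&=M_1-\Phi M_0-(M_2-\Phi M_1)\Phi^T,
\end{aligned}
\end{equation}
and
\begin{equation}\label{GammasTrue}
\Gamma_0=\Sigma+B\Sigma B^T,\qquad \Gamma_1=-B\Sigma.
\end{equation}
We identify a list of vectors and matrices with the column vector of all their entries. Let $\Lambda=(c,A,B)$ and $\mom=(h,M_0,M_1,M_2)$, and define
\begin{equation}\label{G}
G(\Lambda,\mom)=\Bigl((I-\Phi)h-c,\quad M_2-\Phi M_1,\quad \Gamma_1^T+\Gamma_0B^T+\Gamma_1(B^T)^2\Bigr).
\end{equation}
Here $\Phi$ abbreviates $A+B$, and $\Gamma_0,\Gamma_1$ abbreviate the expressions \eqref{Gammas}. Thus $G$ is a polynomial map, defined for arbitrary arguments and affine in the second one. The relations above show that it vanishes at the true values. We write $J$ for the square matrix $\partial G/\partial\Lambda$ at that point.

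\subsection{Closed formula for $B$}

Given $\Gamma_0$ and $\Gamma_1$, consider the eigenvalue problem
\begin{equation}\label{eig}
\m{0&I\\-\Gamma_1^T&-\Gamma_0}W=\m{I&0\\0&\Gamma_1}WD,\qquad W=\m{U\\V}.
\end{equation}
Choose a solution with complex $\bar d\times\bar d$ matrices $U,V,D$ such that $W$ has independent columns and $\rho(D)<1$, and set
\begin{equation}\label{B}
B^T=UDU^{-1}.
\end{equation}
When $\Gamma_1$ is invertible, \eqref{eig} reads $PW=WD$, with $P$ the companion matrix of \cite{SP}. For diagonal $D$ the columns of $W$ are then eigenvectors of $P$, and \eqref{B} is their formula~(7). Allowing a singular $\Gamma_1$ or a Jordan matrix $D$ gives the two variants in their Remark~7.

\subsection{Estimation using the closed formula}

The sample moments $\hat\mom=(\hat h,\hat M_0,\hat M_1,\hat M_2)$ are
\[
\hat h=\frac1n\sum_{t=1}^nx_t,\qquad \hat M_k=\frac1{n-k}\sum_{t=k+1}^n(x_t-\hat h)(x_{t-k}-\hat h)^T.
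\]
The estimator $\hat\Lambda=F(\hat\mom)$ is obtained from them in three steps.
\begin{enumerate}
\item Put $\hat\Phi=\hat M_2\hat M_1^{-1}$ and compute $\hat\Gamma_0,\hat\Gamma_1$ from \eqref{Gammas}. In particular, $\hat\Gamma_1=\hat M_1-\hat\Phi\hat M_0$.
\item Compute $\hat B$ from \eqref{eig} and \eqref{B}.
\item Put $\hat A=\hat\Phi-\hat B$ and $\hat c=(I-\hat\Phi)\hat h$.
\end{enumerate}
If a step cannot be carried out, $\hat\Lambda$ is given an arbitrary fixed value.

\subsection{Asymptotic properties}

We use two textbook facts about a stationary ergodic sequence of martingale differences $\zeta_t$.
\begin{itemize}
\item If $\zeta_t\in L^2$, then $n^{-1/2}\sum_{t=1}^n\zeta_t\dist N(0,E[\zeta_1\zeta_1^T])$. This is the theorem of \cite{Bil}, extended to vectors by the Cram\'er--Wold device.
\item If $\zeta_t\in L^4$, then $E\norm{\sum_{t=1}^n\zeta_t}^4\le C\,E\bigl(\sum_{t=1}^n\norm{\zeta_t}^2\bigr)^2=O(n^2)$. This is Burkholder's inequality \cite[Theorem~2.10]{HallH}.
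\end{itemize}

\begin{lemma}\label{martingale}
Under Assumptions 1--5,
\[
\eta_t=\Bigl((I-B)\xi_t,\quad \xi_tz_{t-2}^T-B\xi_tz_{t-1}^T,\quad u_{t-1}\xi_t^T-(\xi_t\xi_{t-2}^T-B\xi_t\xi_{t-1}^T)(B^T)^3\Bigr)
\]
has a finite covariance matrix $\Omega$. Moreover, $\sqrt n\,G(\Lambda,\hat\mom)\dist N(0,\Omega)$ and $n\Cov[G(\Lambda,\hat\mom)]\to\Omega$.
\end{lemma}

\begin{proof}
Write $\av{a_t}=n^{-1}\sum_{t=1}^na_t$, and let $\approx$ mean equality up to a term of $L^2$ norm $O(1/n)$. If $a_t$ is stationary and in $L^2$, then shifting the index by a fixed amount, or leaving a fixed number of terms out of the average, preserves $\av{a_t}$ up to $\approx$. This applies to every product of two of the variables $z_s,u_s,\xi_s$, since they lie in $L^4$.

Averaging \eqref{varma} gives the first block of $G(\Lambda,\hat\mom)$:
\[
(I-\Phi)\hat h-c=(I-\Phi)\av{z_t}=\av{(I-B)\xi_t}+\tfrac1n\bigl(\Phi(z_0-z_n)+B(\xi_n-\xi_0)\bigr).
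\]
As $I-\Phi$ is invertible, Burkholder's inequality shows that $\hat h-h=\av{z_t}$ is $O(n^{-1/2})$ in $L^4$. Replacing $\hat h$ by $h$ changes $\hat M_k$ by three terms, each a product of two such averages. Hence $\hat M_k\approx\av{z_tz_{t-k}^T}$, and the second block is
\[
\hat M_2-\Phi\hat M_1\approx\av{u_tz_{t-2}^T}\approx\av{\xi_tz_{t-2}^T-B\xi_tz_{t-1}^T}.
\]
In the same way the expressions \eqref{Gammas}, evaluated at $\hat\mom$ and the true $\Phi$, are $\approx\av{u_tu_t^T}$ and $\approx\av{u_tu_{t-1}^T}$. By \eqref{telescope}, the third block is therefore, up to $\approx$,
\begin{align*}
\av{u_t(u_{t+1}+Bu_t+B^2u_{t-1})^T}&=\av{u_t(\xi_{t+1}-B^3\xi_{t-2})^T}\\
&\approx\av{u_{t-1}\xi_t^T-(\xi_t\xi_{t-2}^T-B\xi_t\xi_{t-1}^T)(B^T)^3}.
\end{align*}
Thus $G(\Lambda,\hat\mom)\approx\av{\eta_t}$. Now $\eta_t$ is linear in $\xi_t$, with coefficients known at time $t-1$. So it is a stationary ergodic martingale difference in $L^2$, and $\sqrt n\av{\eta_t}$ has covariance $\Omega$ and limit law $N(0,\Omega)$.
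\end{proof}

We can now prove Theorem~2 of \cite{SP}. Write $F'=\partial F(\mom)/\partial\mom$.

\begin{theorem}\label{main}
Under Assumptions 1--4 and \eqref{standing}, $\hat\Lambda\to\Lambda$ almost surely. If Assumption~5 also holds, then $\sqrt n(\hat\Lambda-\Lambda)\dist N(0,\Xi)$, where
\begin{equation}\label{Xi}
\Xi=J^{-1}\Omega J^{-T}=\lim_{n\to\infty}F'\,\bigl(n\Cov[\hat\mom]\bigr)\,(F')^T.
\end{equation}
Furthermore, $\Xi=F'\Psi(F')^T$ if $\Psi$ is the asymptotic covariance of the sample moments, in the sense that either $\sqrt n(\hat\mom-\mom)\dist N(0,\Psi)$ or $n\Cov[\hat\mom]\to\Psi$.
\end{theorem}

\begin{proof}
Lemma~\ref{root} below, which is purely algebraic, shows that $J$ is invertible, that $F(\mom)=\Lambda$, and that near $\mom$ the map $F$ is smooth and satisfies $G(F(\cdot),\cdot)=0$. The ergodic theorem gives $\hat\mom\to\mom$, hence $\hat\Lambda\to\Lambda$, almost surely. For all large $n$, then,
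\[
0=G(\hat\Lambda,\hat\mom)=G(\Lambda,\hat\mom)+J_n(\hat\Lambda-\Lambda),\qquad
J_n=\int_0^1\frac{\partial G}{\partial\Lambda}\bigl(\Lambda+s(\hat\Lambda-\Lambda),\hat\mom\bigr)\,\mathrm{d}s\to J.
\]
Under Assumption~5, Lemma~\ref{martingale} and Slutsky's theorem give the normal limit with $\Xi=J^{-1}\Omega J^{-T}$.

Differentiating $G(F(\cdot),\cdot)=0$ gives $JF'=-\partial G/\partial\mom$. Since $G(\Lambda,\cdot)$ is affine and vanishes at $\mom$, we have exactly
\[
F'\sqrt n(\hat\mom-\mom)=-J^{-1}\sqrt n\,G(\Lambda,\hat\mom).
\]
By Lemma~\ref{martingale}, this vector has limit covariance $\Xi$ and limit law $N(0,\Xi)$. The remaining formulas follow.
\end{proof}

\begin{remark}
In \cite{SP} the matrix $\Psi$ is introduced by their Lemma~1, a central limit theorem for the whole vector $\hat\mom$. We neither use nor prove that lemma. Their formula for $\Xi$ is recovered whenever $\Psi$ is defined, and the normal limit and \eqref{Xi} hold in any case. Bypassing the lemma is a real saving: their assumptions specify no mixing rate and give the products $z_tz_{t-k}^T$ only a finite variance, which for a general $\beta$-mixing sequence does not imply a central limit theorem (\cite{Bra}).
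\end{remark}

\section{The matrix equation and the eigenvalue problem}

It remains to show that the closed formula computes a simple root of $G$. The link between quadratic matrix equations and problems such as \eqref{eig} is well known; see \cite{GohLR} and \cite{HK00}. The derivative of such an equation is studied by \cite{HK01}, and a linear equation of the same type as ours is used to compute derivatives in \cite[Appendix~B]{SP}. The proof in Appendix~\ref{proofs} relies on none of these results.

\begin{lemma}\label{root}
Under Assumptions 1--4 and \eqref{standing}, $J$ is invertible. On a neighbourhood of $\mom$, the map $F$ is well defined, does not depend on the choice of $W$ and $D$, is smooth, and satisfies $G(F(\cdot),\cdot)=0$. Moreover, $F(\mom)=\Lambda$.
\end{lemma}

\begin{remark}\label{necessary}
The identity $F(\mom)=\Lambda$, on which the estimator is based, needs each condition in \eqref{standing}. The first step inverts $M_1$. If $\Sigma$ is singular, then
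\[
\lambda^2\Gamma_1+\lambda\Gamma_0+\Gamma_1^T=(I-\lambda B)\,\Sigma\,(\lambda I-B^T)
\]
is singular for all $\lambda$, so every complex number is an eigenvalue of \eqref{eig} and the selection of eigenvalues is meaningless. Finally, \eqref{B} only returns matrices with spectral radius below one.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{root}}\label{proofs}

Here the parameters and the moments are treated as variables, as in \eqref{G}. Put $X=B^T$ and $S=\Gamma_0+\Gamma_1X$, so that the third block of $G$ is $\Gamma_1^T+SX$. At the true point, \eqref{GammasTrue} gives $S=\Sigma$ and $S^{-1}\Gamma_1=-\Sigma^{-1}B\Sigma$. Hence, on a neighbourhood of that point, $M_1$ and $S$ are invertible, $\rho(X)<1$ and $\rho(S^{-1}\Gamma_1)<1$. On this neighbourhood,
\begin{equation}\label{stein}
SZ+\Gamma_1ZD=0\ \text{ and }\ \rho(D)\le1\quad\Longrightarrow\quad Z=0,
\end{equation}
because $Z=(-S^{-1}\Gamma_1)^kZD^k\to0$ as $k\to\infty$. We apply \eqref{stein} twice.

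\medskip\noindent\emph{The root is simple.}
Let $(\dot c,\dot A,\dot B)$ lie in the kernel of $J$. The second block gives $\dot\Phi M_1=0$, so $\dot\Phi=0$ and $\dot\Gamma_0=\dot\Gamma_1=0$. The first block then gives $\dot c=0$. The third gives $S\dot X+\Gamma_1\dot XX=0$, so $\dot X=0$ by \eqref{stein}. Thus $J$ is invertible. The implicit function theorem provides a smooth map $f$ near $\mom$ with $f(\mom)=\Lambda$ and $G(f(\cdot),\cdot)=0$.

\medskip\noindent\emph{The closed formula computes it.}
Take moments near $\mom$, and the parameters that $f$ assigns to them. The first two blocks of $G=0$ say that $c=(I-\Phi)h$ and $\Phi=M_2M_1^{-1}$. So $c$, $\Phi$, $\Gamma_0$ and $\Gamma_1$ are those computed by $F$. The third block, $\Gamma_1^T=-SX$, says that $(U,V,D)=(I,X,X)$ solves \eqref{eig}, so an admissible choice exists.

Now let $(U,V,D)$ be any solution of \eqref{eig} with $\rho(D)\le1$, with any number of columns, and put $Z=V-XU$. The first block row of \eqref{eig} is $V=UD$. Using this, then $\Gamma_1^T=-SX$, and then the second block row, we get
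\[
SZ+\Gamma_1ZD=-SXU+(S-\Gamma_1X)V+\Gamma_1VD=\Gamma_1^TU+\Gamma_0V+\Gamma_1VD=0.
\]
By \eqref{stein}, $Z=0$. That is,
\[
W=\m{I\\X}U\qquad\text{and}\qquad UD=XU.
\]
So the eigenvalues of \eqref{eig} in the closed unit disc are exactly the $\bar d$ eigenvalues of $X$, and none lies on the circle. Whenever $W$ has $\bar d$ independent columns, $U$ is invertible and $UDU^{-1}=X$. Hence $F=f$ near $\mom$. \qed

\end{document}
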